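\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\allowdisplaybreaks
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pb}{\mathbf{P}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\mathop{\rm supp}\nolimits}

\begin{document}

\title{Completeness of the List of Singularities\\
       in Parameter Estimation\\
       by Poisson Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process on an interval is observed $n$ times, and its intensity
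function depends on a real parameter. Five kinds of limit likelihood ratio
are classical in this problem: those of the regular case, of a cusp, of a
jump, and of a $0$-type or $\infty$-type singularity. We prove that this list
is complete. No particular form of the intensity is assumed. We only ask that
the likelihood ratios, as functions of the observation, oscillate less than a
Brownian path (bounded $q$-variation with $q<2$ is enough). Then, outside a
countable set of parameter values, every limit is a superposition of the known
ones. This fails for $q=2$. Without a restriction on oscillations, every
self-similar shift-invariant experiment is a limit. The list is also complete
for shifts of piecewise monotone functions, and a unimodal intensity has a
limit with rate exponent greater than $1$ if and only if it has a regularly
varying $\infty$-type singularity. The classification applies equally to
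i.i.d.\ observations.
\end{abstract}

\section{Introduction}

Poisson processes are a natural testing ground for the asymptotic theory of
estimation, since the likelihood is explicit whatever the intensity function
may be (see Kutoyants~\cite{Kut}). Let $S_\theta(t)$ be the intensity, and let
$Z_n(u)$ be the likelihood ratio of $\theta+\varphi_nu$ to $\theta$, based on
$n$ independent realizations. The method of Ibragimov and
Khasminskii~\cite{IKh} derives the properties of estimators from the limit
$Z$ of $Z_n$. In particular, under its conditions the Bayesian estimators
$\widetilde\theta_n$ satisfy
$$
\varphi_n^{-1}\bigl(\widetilde\theta_n-\theta\bigr)\Longrightarrow
\zeta=\int_\RR u\,Z(u)\,du\Big/\int_\RR Z(u)\,du,
$$
and $\eb\zeta^2$ is the minimax bound. The process $Z$ has been found in the
following cases.

If the model is regular, then $\varphi_n=n^{-1/2}$ and $\ln Z$ is a random
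parabola. If the intensity has a jump at $\theta$, then $\varphi_n=n^{-1}$ and
$\ln Z$ is a Poisson process with drift~\cite{Kut}. If it has a cusp, then
$\ln Z$ is a fractional Brownian motion with drift (Dachian~\cite{D03}, see
also the survey~\cite{DKKN}).

If the intensity behaves near $\theta$ like $d(t-\theta)\,|t-\theta|^p$, where
\begin{equation}\label{d}
d(t)=a\ \text{ for }t<0,\qquad d(t)=b\ \text{ for }t>0,
\end{equation}
it has a $0$-type singularity for $0<p<1$ and an $\infty$-type singularity for
$-1<p<0$. Dachian~\cite{D06} showed that here $\varphi_n=n^{-1/(p+1)}$, and
that $Z$ is the likelihood ratio of a Poisson process on $\RR$ of intensity
$d(z-u)\,|z-u|^p$. The same processes appear for i.i.d.\ observations in
Chapters~5 and~6 of~\cite{IKh}.

All these results give sufficient conditions: a local form of the intensity is
postulated, and the limit is computed. They do not tell whether power
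singularities are merely convenient examples, or whether they are the only
possibility. In this paper we answer this question.

If the likelihood ratios of the model oscillate in $t$ less than a Brownian
path, then at all but countably many $\theta$ no other limit is possible
(Theorem~\ref{T1}). If they oscillate as much as a Brownian path, new limits
can appear at every $\theta$ (Theorem~\ref{T2}). If nothing is assumed, then
self-similarity and shift invariance are the only constraints on the limit,
even for the shift of a function which is smooth and positive except at one
zero (Theorem~\ref{T3}). Finally, for unimodal intensities we prove a converse
of the result of~\cite{D06}: a $0$-type or $\infty$-type factor in the limit
can only come from a singularity of that type (Theorem~\ref{T4}).

The closest earlier work belongs to the theory of statistical experiments.
Le~Cam (see~\cite{LC}) showed that limit experiments are shift invariant at
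almost every parameter value. Strasser~\cite{St} introduced the scale
invariant, or stable, experiments, and Janssen~\cite{J} studied the limits of
location families. L\'evy--Khintchine representations of experiments are
treated in~\cite{LC} and~\cite{JMS}. The Gaussian experiments with both
invariances are those of fractional Brownian motion (Pflug~\cite{Pf},
Strasser~\cite{St}). Lemmas~\ref{L1} and~\ref{L2} below are versions of these
facts, proved here in the form we need. The two invariances alone leave a very
large class of non-Gaussian limits. To our knowledge, it was not known that a
condition on the model reduces this class to the list above, nor that the
whole class is attained.

The idea of the proof is geometric. A point $t$ of the process contributes to
the likelihood the function $u\mapsto S_{\theta+\varphi_nu}(t)$. As $t$ runs
through an interval, these functions describe a curve, and under our condition
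the limit of these curves has zero area. This limit is also invariant under
the two-dimensional group of affine changes of $u$. Hence it consists of
one-dimensional orbits, and such orbits are made of power functions. We also
borrow spectral measures on function spaces from extreme value theory (see,
for example,~\cite{HL}) and, for Theorem~\ref{T4}, the extraction of profiles
from the concentration-compactness method~\cite{Li}.

\section{Main results}

Let $\TT\subseteq\RR$ be an interval and $\Theta\subseteq\RR$ an open interval.
A \emph{model} is a finite nonnegative function $S_\theta(t)$ on
$\Theta\times\TT$, jointly measurable and integrable in $t$. A \emph{shift
model} is one with $\Theta=\TT=\RR$ and $S_\theta(t)=s(t-\theta)$. We denote by
$\pb^n_\theta$ the law of $n$ independent Poisson processes of intensity
$S_\theta$, and we put
$H(\theta',\theta'')=\|\sqrt{S_{\theta'}}-\sqrt{S_{\theta''}}\|_2$.

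As the intensity may vanish, we describe likelihood ratios by Hellinger
transforms. For a probability vector $\alpha=(\alpha_0,\ldots,\alpha_l)$,
$x\in[0,\infty)^{l+1}$ and $\vartheta\in\Theta^{l+1}$, put (with $0^0=1$)
$$
k_\alpha(x)=\sum_i\alpha_ix_i^2-\prod_ix_i^{2\alpha_i},\qquad
\KK(\alpha,\vartheta)=\int_\TT k_\alpha\Bigl(\sqrt{S_{\vartheta_0}(t)},\ldots,
\sqrt{S_{\vartheta_l}(t)}\Bigr)\,dt .
$$
Then $\int\prod_i(d\pb^n_{\vartheta_i})^{\alpha_i}=e^{-n\KK(\alpha,\vartheta)}$.
We say that an experiment $(Q_u)_{u\in\RR}$ has \emph{exponent} $K$ if
$\int\prod_i(dQ_{u_i})^{\alpha_i}=e^{-K(\alpha,u)}$ for all $l$, $\alpha$ and
$u=(u_0,\ldots,u_l)$. Recall (see~\cite{LC} or~\cite{StB}) that the exponent
determines the finite-dimensional distributions of the likelihood ratios under
each $Q_u$, that pointwise convergence of exponents is equivalent to
convergence of these distributions, and that a limit of exponents is an
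exponent. Sums of exponents correspond to products of independent likelihood
ratios.

We use two elementary inequalities. Homogeneity and Taylor's formula give
\begin{equation}\label{B}
0\leq k_\alpha(x)\leq C_\alpha\sum_{i<j}(x_i-x_j)^2 .
\end{equation}
For nonnegative functions $f_i,f_i'$ on a $\sigma$-finite measure space,
\begin{equation}\label{P}
\Bigl|e^{-\int k_\alpha(f_0,\ldots,f_l)}-e^{-\int k_\alpha(f'_0,\ldots,f'_l)}
\Bigr|\leq\sum_{i:\,\alpha_i>0}\bigl(2\,\|f_i-f_i'\|_2\bigr)^{\alpha_i}.
\end{equation}
For square integrable functions this is H\"older's inequality applied to the
Hellinger transforms, because the Poisson laws of intensities $f^2$ and $f'^2$
are within $L^1$-distance $2\|f-f'\|_2$. The general case follows by monotone
convergence.

\begin{definition}\label{D1}
The model has the limit $K$ at $\theta$ if, for some positive sequence
$\varphi_n\to0$ and every $\alpha$,
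$$
K_n(\alpha,u)=n\,\KK(\alpha,\theta+\varphi_nu)\longrightarrow K(\alpha,u)
$$
locally uniformly in $u$, where $K$ is finite, continuous in $u$, and not
identically zero.
\end{definition}

By~\eqref{P}, uniformity and continuity are automatic under the bound
$nH^2(\theta+\varphi_nu,\theta+\varphi_nv)\leq C|u-v|^\kappa$, $\kappa>0$,
which is the usual hypothesis in the method of Ibragimov and Khasminskii.

For $\omega\in[0,1]$, let $d_\omega$ be the function~\eqref{d} with $a=\omega$
and $b=1-\omega$, and put $f_{p,\omega}(z)=\sqrt{d_\omega(z)|z|^p}$.

\begin{definition}\label{D2}
An exponent $K$ is self-similar of order $p$ if
$K(\alpha,\lambda u+\beta)=\lambda^{p+1}K(\alpha,u)$ for all $\lambda>0$ and
$\beta\in\RR$. It is classical if
\begin{align*}
K(\alpha,u)&=\frac{\sigma^2}2\sum_{i<j}\alpha_i\alpha_j|u_i-u_j|^{p+1}\\
&\quad+\int_{[0,1]}\int_\RR k_\alpha\bigl(f_{p,\omega}(z-u_0),\ldots,
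f_{p,\omega}(z-u_l)\bigr)\,dz\,m(d\omega)
\end{align*}
for some $p\in(-1,1]$, $\sigma\geq0$ and measure $m$, where $m=0$ if $p=1$ and
$m(\{1/2\})=0$ if $p=0$.
\end{definition}

The first term is the exponent of
$Z(u)=\exp\{\sigma B(u)-\sigma^2|u|^{p+1}/2\}$, where $B$ is a fractional
Brownian motion of Hurst index $(p+1)/2$. It covers the regular case and the
cusp. An atom of $m$ of mass $a+b$ at $a/(a+b)$ gives the Poisson process of
intensity $d(z-u)|z-u|^p$. This is the jump for $p=0$, and the limit
of~\cite{D06} for $p\ne0$ (we also allow $ab=0$). Throughout, $\gamma=p+1$.

To measure oscillations, put $r=S_{\theta'}/(S_{\theta'}+S_{\theta''})$ on the
set where the denominator is positive, and
$$
W_\theta(\eta)=\limsup_{\theta',\theta''\to\theta}\ \sup_{t_1<\cdots<t_J}\
\sum_{j<J}\bigl(|r(t_{j+1})-r(t_j)|-\eta\bigr)^+,\qquad\eta>0,
$$
where the supremum is over all finite sequences in this set. This supremum is
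the truncated variation of {\L}ochowski~\cite{Lo}. For a Brownian path it is of
order $1/\eta$.

\begin{theorem}\label{T1}
For every model there is a countable set $\Theta_0\subset\Theta$ with the
following property. If the model has a limit $K$ at $\theta\notin\Theta_0$, and
\begin{equation}\label{W}
\liminf_{\eta\to0}\ \eta\,W_\theta(\eta)=0,
\end{equation}
then $K$ is classical. If moreover $W_\theta$ is bounded, then $m$ is carried
by a finite set when $p\ne0$, and by a countable set when $p=0$.
\end{theorem}

If $\sum_j|r(t_{j+1})-r(t_j)|^q$ is uniformly bounded for some $q\geq1$, then
$W_\theta(\eta)=O(\eta^{1-q})$. So~\eqref{W} holds when $q<2$. The function
$W_\theta$ is bounded if the likelihood ratios have a bounded number of
intervals of monotonicity, and also if $r$ differs from such a function by a
uniformly vanishing term. This includes the models of~\cite{D03}
and~\cite{D06}. The next theorem shows that~\eqref{W} is sharp.

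\begin{theorem}\label{T2}
There is a model with $\Theta=(0,1)$ and $\TT=[0,1]$ in which the functions $r$
have uniformly bounded $2$-variation, so that $W_\theta(\eta)=O(1/\eta)$, and
which has a non-classical limit at every $\theta$.
\end{theorem}

We shall see that, in any model, the limits outside $\Theta_0$ are self-similar
of some order $p\in(-1,1]$, and that for $p=1$ they are those of the regular
case. The following converse completes the description of all such limits.

\begin{theorem}\label{T3}
Let $K\not\equiv0$ be a finite exponent, continuous in $u$ and self-similar of
order $p\in(-1,1)$. Then $K$ is the limit, with $\varphi_n=n^{-1/(p+1)}$, of a
shift model in which $s$ is continuous, $s(0)=0$, and $s$ is positive and
infinitely differentiable on $\RR\setminus\{0\}$.
\end{theorem}

We call $s$ \emph{$N$-modal} if each set $\{s>y\}$, $y>0$, is a union of at most
$N$ intervals, and \emph{unimodal} if $N=1$. Every piecewise monotone function
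is $N$-modal for some $N$. Such a function need not satisfy~\eqref{W}, since
jumps may accumulate at a zero or a pole.

\begin{theorem}\label{T4}
Consider a shift model with an $N$-modal function $s$.
\begin{itemize}
\item[{\rm(i)}] Every limit is classical, and $m$ is purely atomic. If $p\ne0$,
it has at most $2N$ atoms.
\item[{\rm(ii)}] Let $N=1$ and $p\ne0$. If $m$ has an atom of mass $a+b$ at
$a/(a+b)$, then for some point $t_0$ and some function $\ell$ slowly varying
at~$0$,
\begin{equation}\label{sing}
s(t_0+t)=\bigl(d(t)+o(1)\bigr)\,|t|^p\,\ell(|t|),\qquad t\to0.
\end{equation}
\item[{\rm(iii)}] Let $N=1$ and $-1<p<0$. The model has a limit of order $p$ if
and only if~\eqref{sing} holds for some $t_0$, $\ell$ and $a,b\geq0$ with
$a+b>0$. In this case $\sigma=0$ and $m$ is a single atom.
\end{itemize}
\end{theorem}

Theorem~\ref{T1} rests on five lemmas, which are proved in the next section.
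Put $D_\theta(h)=H^2(\theta,\theta+h)+H^2(\theta,\theta-h)$.

\begin{lemma}\label{L1}
There is a countable set $\Theta_0$, empty for a shift model, such that every
limit at $\theta\notin\Theta_0$ is self-similar of some order $p\in(-1,1]$.
Moreover, $D_\theta$ is regularly varying at $0$ with index $\gamma$, and
$\varphi_{n'}/\varphi_n\to\tau^{-1/\gamma}$ whenever $n'/n\to\tau\in(0,\infty)$.
\end{lemma}

From now on $K$ is a limit at $\theta\notin\Theta_0$. Let $w$ be the
probability measure of density $\frac32(1+|u|)^{-4}$, and let $\HH=L^2(w)$,
with norm $\|\cdot\|$. Denote by $\Sigma$ the set of nonnegative unit vectors
of $\HH$, and put
$$
\Sigma_0=\Sigma\setminus\{\one\},\qquad[g]=g/\|g\|,\qquad
V(g)=\|g-\langle g,\one\rangle\|^2 .
$$
We write $g(u)$ for a version which is jointly measurable in $(g,u)$. Functions
$F$ on $\Sigma$ are extended by $F(cg)=c^2F(g)$, $c\geq0$. An \emph{affine map}
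is $A(u)=\lambda u+\beta$ with $\lambda>0$. The operators
$g\mapsto\kappa\,g\circ A$, $\kappa>0$, are bounded on $\HH$ and form a
three-dimensional Lie group $\GG$, which acts continuously. A \emph{power
function} is an element of $\Sigma_0$ of the form $[f_{p',\omega}(z-\cdot)]$.

Fix a small $\delta>0$ (for a shift model take $\delta=\infty$). Put
$g_{n,t}(u)=\sqrt{S_{\theta+\varphi_nu}(t)}$ if $|\varphi_nu|\leq\delta$, and
$g_{n,t}(u)=\sqrt{S_\theta(t)}$ otherwise. Define a measure $\nu_n$ on $\Sigma$
by
$$
\int F\,d\nu_n=n\int_\TT F(g_{n,t})\,dt .
$$

\begin{lemma}\label{L2}
There are $\sigma\geq0$ and a unique measure $\nu$ on $\Sigma_0$ with
$\int V\,d\nu<\infty$ such that, for every $\alpha$ and almost every $u$,
\begin{equation}\label{rep}
K(\alpha,u)=\frac{\sigma^2}2\sum_{i<j}\alpha_i\alpha_j|u_i-u_j|^\gamma
+\int k_\alpha\bigl(g(u_0),\ldots,g(u_l)\bigr)\,\nu(dg).
\end{equation}
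We have $\int F\,d\nu_n\to\int F\,d\nu$ for every bounded continuous $F$ on
$\Sigma$ which vanishes near $\one$. For every affine map $A$ and measurable
$F\geq0$,
\begin{equation}\label{inv}
\int F(g\circ A)\,\nu(dg)=\lambda^\gamma\int F(g)\,\nu(dg).
\end{equation}
If $p=1$, then $\nu=0$.
\end{lemma}

\begin{lemma}\label{L3}
An element of $\Sigma_0$ which is fixed by a nontrivial one-parameter subgroup
of $\GG$ is a power function. The limit $K$ is classical if and only if $\nu$
is carried by the power functions, and then
$$
\int F\,d\nu=\iint F\bigl(f_{p,\omega}(z-\cdot)\bigr)\,dz\,m(d\omega).
$$
\end{lemma}

Put $R_g(u,v)=g^2(u)/(g^2(u)+g^2(v))$ and
$$
\Delta(g,g')=\iint|R_g(u,v)-R_{g'}(u,v)|\,w(du)\,w(dv),
$$
where the integrand is taken to be $0$ if either denominator vanishes. By
Fatou's lemma $\Delta$ is lower semicontinuous on $\Sigma\times\Sigma$, and it
vanishes only on the diagonal. We shall not need a triangle inequality. Call a
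set \emph{$\eta$-separated} if $\Delta>2\eta$ for any two of its points.

\begin{lemma}\label{L4}
If $g\in\Sigma_0$ is not a power function, there is $c>0$ such that, for all
small $\eta$, the orbit $\{[g\circ A]:A\text{ affine}\}$ contains an
$\eta$-separated set of at least $c\,\eta^{-2}$ points.
\end{lemma}

\begin{lemma}\label{L5}
An $\eta$-separated subset of $\supp\nu$ has at most $1+W_\theta(\eta)/\eta$
points.
\end{lemma}

Let us deduce Theorem~\ref{T1}. By~\eqref{inv}, the homeomorphisms
$g\mapsto[g\circ A]$ of $\Sigma_0$ preserve the null sets of $\nu$, and hence
its support. If the support contained a point which is not a power function,
Lemmas~\ref{L4} and~\ref{L5} would give $\eta W_\theta(\eta)\geq c-\eta^2$ for
all small $\eta$. This contradicts~\eqref{W}, so $K$ is classical by
Lemma~\ref{L3}.

Suppose now that $W_\theta\leq W<\infty$. For $\omega\in\supp m$ (with
$\omega\ne1/2$ if $p=0$), the curve $g_z=[f_{p,\omega}(z-\cdot)]$,
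$0\leq z\leq1$, lies in $\supp\nu$. It satisfies
$\Delta(g_z,g_{z'})\geq c_\omega|z-z'|$, where $c_\omega=c$ if $p\ne0$ and
$c_\omega=c\,|\omega-1/2|$ if $p=0$, and $c>0$ depends only on $p$. To see this
for $\omega\geq1/2$, take $v\in[4,5]$. If $p\ne0$, take $u\in[2,3]$, where
$R_{g_z}(u,v)$ does not depend on $\omega$ and its derivative in $z$ stays away
from $0$. If $p=0$, take $u$ between $z$ and $z'$. The case $\omega<1/2$ is
symmetric.

Different curves are compact and disjoint, so $\Delta$ is bounded below between
any two of them. For small $\eta$, finitely many curves therefore contain an
$\eta$-separated set of at least $\sum c_\omega/(3\eta)$ points. Lemma~\ref{L5}
gives $\sum c_\omega\leq3W$, and Theorem~\ref{T1} follows.

\section{Proofs of the Lemmas}

The letters $C$ and $c$ stand for positive constants whose values may change.
We put $\rho^2(u,v)=2K\bigl((\frac12,\frac12),(u,v)\bigr)$. This is the limit of
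$nH^2(\theta+\varphi_nu,\theta+\varphi_nv)$, so $\rho$ is a pseudometric, and
$\rho\not\equiv0$ by~\eqref{B}. Exponents are concave in $\alpha$, hence
continuous in $\alpha$ on each open face of the simplex. We use Potter's bounds
\cite[Theorem~1.5.6]{BGT}: if $D$ is regularly varying at $0$ with index
$\gamma$ and $\eps>0$, then
$D(\lambda h)\leq2\max\{\lambda^{\gamma-\eps},\lambda^{\gamma+\eps}\}D(h)$
whenever $h$ and $\lambda h$ are small enough.

\bigskip
We begin with Lemma~\ref{L1}. Let $K$ be a limit at an arbitrary $\theta$, let
$n'/n\to\tau\in(0,\infty)$, and put $c_n=\varphi_{n'}/\varphi_n$. Then
$$
K_{n'}(\alpha,u)=\frac{n'}n\,K_n(\alpha,c_nu).
$$
If $c_n\to0$ along a subsequence, then $K\equiv0$. Exchanging $n$ and $n'$
excludes $c_n\to\infty$ as well. Each limit point $c$ of $c_n$ satisfies
$K(\alpha,u)=\tau K(\alpha,cu)$. This determines $c=c(\tau)$, because an
identity $K(\alpha,\lambda u)=K(\alpha,u)$ with $\lambda\ne1$ would give
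$K\equiv0$ by iteration and continuity. The function $c(\tau)$ is measurable
and multiplicative, hence a power of $\tau$. The power is negative, since $K$
is bounded near $u=0$. Thus, for some $\gamma>0$,
\begin{equation}\label{hom}
c(\tau)=\tau^{-1/\gamma},\qquad K(\alpha,\lambda u)=\lambda^\gamma K(\alpha,u).
\end{equation}

In particular $\varphi_{n+1}/\varphi_n\to1$, so for $h\downarrow0$ we can choose
$n=n(h)$ with $h/\varphi_n\to1$. Then $nD_\theta(h)$ tends to
$\rho^2(0,1)+\rho^2(0,-1)$, which is positive by~\eqref{hom} and the triangle
inequality. Hence
\begin{equation}\label{cont}
\KK(\alpha,\theta+hu)/D_\theta(h)\longrightarrow K^*(\alpha,u),
\qquad h\downarrow0,
\end{equation}
where $K^*$ is a positive multiple of $K$. It follows that $D_\theta$ is
regularly varying with index $\gamma$.

For rational $\alpha$ and $u$, an open interval $I$ with rational ends and an
integer $j$, let $E(\alpha,u,I,j)$ be the set of those $\theta$ for which the
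ratio in~\eqref{cont} is defined and lies in $I$ for all $h<1/j$. In any subset
of $\RR$, only countably many points are isolated from the left or from the
right. Let $\Theta_0$ be the union of these points over the countably many sets
$E(\alpha,u,I,j)$.

Let $\theta\notin\Theta_0$ and $\beta\ne0$. If $K^*(\alpha,u)\in I$, then
$\theta\in E(\alpha,u,I,j)$ for some $j$. So $\theta'=\theta+h\beta$ lies in the
same set along some sequence $h\downarrow0$. Now
$$
\frac{\KK\bigl(\alpha,\theta+h(u+\beta)\bigr)}{D_\theta(h)}
=\frac{\KK(\alpha,\theta'+hu)}{D_{\theta'}(h)}\cdot
\frac{D_{\theta'}(h)}{D_\theta(h)} .
$$
By~\eqref{cont} at the point $\theta$, the last factor tends to a continuous
function $e(\beta)$ with $e(0)=1$. Hence
$K^*(\alpha,u+\beta)\in e(\beta)\,\overline I$. Shrinking $I$, we get
$K(\alpha,u+\beta)=e(\beta)K(\alpha,u)$ for rational $\alpha,u$, and then for
all $\alpha,u$ by continuity. Together with~\eqref{hom} this gives
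$e(\lambda\beta)=e(\beta)$, so $e\equiv1$. For a shift model the invariance
holds at every $\theta$ by construction. Finally,
$\rho^2(u,v)=c\,|u-v|^\gamma$, and the triangle inequality gives
$\gamma\leq2$. This proves Lemma~\ref{L1}.

\bigskip
We divide the proof of Lemma~\ref{L2} into four steps. Put
$$
\rho_n^2(u,v)=n\int_\TT\bigl(g_{n,t}(u)-g_{n,t}(v)\bigr)^2dt .
$$
By Potter's bounds, if $\delta$ is small and $n$ is large, then
$\rho_n^2(u,v)\leq C(1+|u|+|v|)^{5/2}$. For a shift model the triangle
inequality gives $\rho_n(u,v)\leq C(1+|u-v|)$. These bounds and~\eqref{B} allow
us to pass to the limit in integrals with respect to $w$.

\medskip\noindent\textbf{a) Compactness.}
Divide $\RR$ into the dyadic intervals of length $2^{-q}$ contained in $[-q,q]$
and two half-lines. Let $\Pi_q$ be the corresponding conditional expectation
in $\HH$. Then
\begin{equation}\label{var}
\|g-\Pi_qg\|^2=\sum_I\frac1{2w(I)}\iint_{I^2}\bigl(g(u)-g(v)\bigr)^2
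w(du)\,w(dv),
\end{equation}
and $V(g)$ is given by the same formula with the single interval $I=\RR$. Hence
$\int V\,d\nu_n$ is bounded, and
\begin{equation}\label{tight}
\lim_{n\to\infty}\int\|g-\Pi_qg\|^2\,\nu_n(dg)\leq C\,2^{-q\gamma}+C/q .
\end{equation}
The set $\{g\in\Sigma:\|g-\Pi_qg\|\leq\eps\}$ is covered by finitely many balls
of radius $2\eps$, and $V\leq1$ on $\Sigma$. By~\eqref{tight} and Markov's
inequality, the finite measures $V\nu_n$ are tight on the complete space
$\Sigma$. Let $V\nu$ be the restriction to $\Sigma_0$ of their weak limit along
a subsequence. Along this subsequence $\nu_n\to\nu$ in the stated sense.

\medskip\noindent\textbf{b) Representation.}
The quadratic part of $k_\alpha$ at $(1,\ldots,1)$ is
$k^0_\alpha(x)=2\sum_{i<j}\alpha_i\alpha_j(x_i-x_j)^2$. Taylor's formula and
quadratic growth give
$$
|k_\alpha(x)-k^0_\alpha(x)|\leq C\sum_i\min\bigl\{|x_i-1|^2,|x_i-1|^3\bigr\}.
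$$
For a bounded measurable $\chi$, put
$$
F(g)=\int\chi(u)\,(k_\alpha-k^0_\alpha)\bigl(g(u_0),\ldots,g(u_l)\bigr)\,
w^{\otimes(l+1)}(du).
$$
This function is continuous, and $|F|\leq CV$. Write
$g-\one=(g-\Pi_qg)+\Pi_q(g-\one)$, and note that $\|g-\one\|^2\leq2V(g)$ on
$\Sigma$. We obtain
$$
|F(g)|\leq C\,\|g-\Pi_qg\|^2+C_q\,V(g)^{3/2},\qquad g\in\Sigma,
$$
with $C$ independent of $q$. By~\eqref{tight},
$\limsup_n\int_{\{V<\eps\}}|F|\,d\nu_n\to0$ as $\eps\to0$. Hence
$\int F\,d\nu_n\to\int F\,d\nu$. Since $\chi$ is arbitrary, for almost all $u$
\begin{equation}\label{rep0}
K(\alpha,u)=\sum_{i<j}\alpha_i\alpha_j\,\Gamma(u_i,u_j)
+\int k_\alpha\bigl(g(u_0),\ldots,g(u_l)\bigr)\,\nu(dg),
\end{equation}
where $\Gamma(u,v)=2\rho^2(u,v)-2\int(g(u)-g(v))^2\,\nu(dg)$. Also
$\Gamma\geq0$ almost everywhere, because
$\int F\,d\nu\leq\liminf\int F\,d\nu_n$ for every continuous $F\geq0$.

\medskip\noindent\textbf{c) Uniqueness.}
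Suppose that~\eqref{rep0} holds with some finite function $\Gamma$ and some
$\nu$ with $\int V\,d\nu<\infty$. For almost every $u$ it holds for all
rational $\alpha$, and the measure
$$
M_u(dg)=g(u_0)\bigl(g(u_0)^{1/4}-g(u_1)^{1/4}\bigr)^4\,\nu(dg)
\leq\bigl(g(u_0)-g(u_1)\bigr)^2\nu(dg)
$$
is finite. Put $y_i=g^2(u_i)/g^2(u_0)$, and regard $K$ as a function of
$\alpha_1,\ldots,\alpha_l\geq0$. Take its fourth difference in $\alpha_1$ with
step $1/8$. The polynomial terms disappear, and for
$\alpha_1+\cdots+\alpha_l<1/2$ the result is
$$
-\int y_1^{\alpha_1}\cdots y_l^{\alpha_l}\,M_u(dg).
$$
Let $J\subseteq\{1,\ldots,l\}$, and let $\alpha_i>0$ exactly for $i\in J$. The
integral is then the Laplace transform of $(\ln y_i)_{i\in J}$ on the set where
these $y_i$ are positive. By uniqueness of Laplace transforms and
inclusion--exclusion, $K$ determines the distribution of $(y_1,\ldots,y_l)$
under $M_u$.

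Now let $u_0,u_1,\ldots$ be independent with law $w$. We have shown that $K$
determines the distribution of the sequence $(u_i,y_i)_{i\geq1}$ under the
finite measure $w^{\otimes\infty}(du)\,M_u(dg)$. By the law of large numbers,
this sequence determines the integrals of $g/g(u_0)$ with respect to $w$ over
all rational intervals, and hence $g\in\Sigma$. So $K$ determines the measure
$\int M_u\,w^{\otimes2}(du)$. Its density with respect to $\nu$ is a known
function, which is positive on $\Sigma_0$. Therefore $K$ determines $\nu$, and
then $\Gamma$. In particular, the whole sequence $\nu_n$ converges.

\medskip\noindent\textbf{d) Invariance.}
Define $\nu^A$ by $\int F\,d\nu^A=\int F(g\circ A)\,\nu(dg)$. Since
$V(g\circ A)\leq C\,V(g)$, the pair formed by $\nu^A$ and $\Gamma(Au,Av)$
represents $K(\alpha,Au)=\lambda^\gamma K(\alpha,u)$ in the sense of step~c).
Uniqueness gives~\eqref{inv}, and $\Gamma(Au,Av)=\lambda^\gamma\Gamma(u,v)$
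almost everywhere. The affine group acts simply transitively on $\{u<v\}$, so
by Fubini's theorem $\Gamma(u,v)=\frac12\sigma^2|u-v|^\gamma$ almost
everywhere. This is~\eqref{rep}.

If $\gamma=2$, then $\int(g(u)-g(v))^2d\nu$ is a multiple of $(u-v)^2$. The
parallelogram identity gives $\int(g(u+h)-2g(u)+g(u-h))^2d\nu=0$ for almost all
$(u,h)$. So $\nu$-almost every $g$ is affine, and being nonnegative it is
constant. Thus $\nu=0$, and Lemma~\ref{L2} is established.

\bigskip
We turn to Lemma~\ref{L3}. Suppose that $g\circ A_\tau=e^{c'\tau}g$ for a
one-parameter group of affine maps $A_\tau$ and some $c'\in\RR$. If $A_\tau$ is
trivial, then $c'=0$ and the subgroup is trivial. If the $A_\tau$ are
translations, then $g$ is an exponential function. This is impossible, since
$g$ is not constant and $w$ has polynomial tails. Otherwise the $A_\tau$ are
the dilations about some point $z$. Then, for some $p'$, the ratio
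$g^2(u)/|u-z|^{p'}$ is almost everywhere constant on each side of $z$, so $g$
is a power function.

If $K$ is classical, Definition~\ref{D2} is a representation~\eqref{rep}, and
uniqueness identifies $\nu$. Conversely, let $\nu$ be carried by the power
functions. They are parametrized continuously and injectively by the points
$(z,p',\omega)\in\RR\times(-1,3)\times[0,1]$ with $(p',\omega)\ne(0,1/2)$. So
$$
\int F\,d\nu=\int F\bigl(f_{p',\omega}(z-\cdot)\bigr)\,
\widetilde\nu(dz,dp',d\omega)
$$
for a measure $\widetilde\nu$ which is finite on compact sets. For
translations, \eqref{inv} gives $\widetilde\nu=dz\otimes m(dp',d\omega)$. Since
$f_{p',\omega}(z-\lambda u)=\lambda^{p'/2}f_{p',\omega}(z/\lambda-u)$, for
dilations it gives $\lambda^{p'+1}m=\lambda^{p+1}m$. Hence $m$ is carried by
$\{p'=p\}$. Thus~\eqref{rep} is the formula of Definition~\ref{D2} for almost
all $u$. Both sides are continuous in $u$, the right side by~\eqref{P}, and
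Lemma~\ref{L3} follows.

\bigskip
Next we prove Lemma~\ref{L4}. Let $|A-A'|$ be the Euclidean distance in the
coordinates $(\lambda,\beta)$. It is enough to show that
\begin{equation}\label{colip}
\Delta(g,g\circ A)\geq c\,|A-\id|\qquad\text{for $A$ near }\id .
\end{equation}
Indeed, a change of variables then gives
$\Delta(g\circ A',g\circ A)\geq c\,|A-A'|$ for $A,A'$ near $\id$, and we take a
grid of mesh $C\eta$ in this two-dimensional neighbourhood.

Suppose that $A_j\to\id$, $A_j\ne\id$, and
$\Delta(g,g\circ A_j)=o(|A_j-\id|)$. Put $\Phi(x)=x^2/(1+x^2)$, and consider
the metric $\varrho(f,f')=\int|\Phi(f)-\Phi(f')|\,dw$ on nonnegative functions.
Since
$$
|\Phi(\kappa x)-\Phi(\kappa x')|\leq\max\{\kappa^2,\kappa^{-2}\}\,
|\Phi(x)-\Phi(x')|,
$$
the elements of any compact subset of $\GG$ are uniformly Lipschitz for
$\varrho$.

As $g\circ A_j\to g$ in measure, there is $M$ such that the sets
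$$
\{v:\ 1/M\leq g(v)\leq M,\ \ 1/M\leq g(A_jv)\leq M\}
$$
have $w$-measure bounded below for large $j$. For $v$ in this set, the integral
over $u$ in $\Delta(g,g\circ A_j)$ equals
$\varrho\bigl(g/g(v),\,g\circ A_j/g(A_jv)\bigr)$. We can therefore choose
$v=v_j$ for which it is $o(|A_j-\id|)$. Put $\kappa_j=g(v_j)/g(A_jv_j)$ and
$T_jf=\kappa_jf\circ A_j$. Then
$$
\varrho(g,T_jg)=o(|A_j-\id|).
$$
This forces $\kappa_j\to1$. Hence $T_j=\exp(\eps_jX_j)$, where $X_j$ is a unit
vector of the Lie algebra of $\GG$ and $c\,|A_j-\id|\leq\eps_j\to0$. We may
assume that $X_j\to X$. For $0\leq\tau\leq1$ and $J=\lfloor\tau/\eps_j\rfloor$,
$$
\varrho(g,T_j^Jg)\leq\sum_{i<J}\varrho(T_j^ig,T_j^{i+1}g)
\leq C\eps_j^{-1}\varrho(g,T_jg)\longrightarrow0 .
$$
So $\exp(\tau X)g=g$, and $g$ is a power function by Lemma~\ref{L3}. This
contradiction proves~\eqref{colip}, and with it Lemma~\ref{L4}.

\bigskip
Finally we prove Lemma~\ref{L5}. Let $g_1,\ldots,g_J\in\supp\nu$ be
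$\eta$-separated. Since $\nu_n\to\nu$, there are points $t_{n,j}\in\TT$ with
$[g_{n,t_{n,j}}]\to g_j$ in $\HH$. Passing to a subsequence and renumbering, we
may assume that the convergence holds almost everywhere and that
$t_{n,1}<\cdots<t_{n,J}$.

Fix $u,v$ outside a null set, and let $r_n$ be the function $r$ for
$\theta'=\theta+\varphi_nu$ and $\theta''=\theta+\varphi_nv$. Then
$r_n(t_{n,j})\to R_{g_j}(u,v)$ for every $j$ with $g_j(u)+g_j(v)>0$. Let
$\delta_j(u,v)$ be the integrand of $\Delta(g_j,g_{j+1})$. It vanishes unless
both $j$ and $j+1$ are such indices. So the definition of $W_\theta$ gives
$$
\sum_{j<J}\bigl(\delta_j(u,v)-\eta\bigr)\leq W_\theta(\eta).
$$
Integrating with respect to $w\otimes w$, we get
$(J-1)\,\eta\leq W_\theta(\eta)$, which is the assertion.

\section{Proofs of Theorems~\ref{T2}, \ref{T3} and~\ref{T4}}

We start with Theorem~\ref{T2}. Let $x:[0,1]\to[0,1]^2$ be Hilbert's curve. It
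preserves Lebesgue measure, takes each value at most four times, and satisfies
$|x(t)-x(t')|^2\leq C|t-t'|$. Put
$$
S_\theta(t)=|x(t)-(\theta,0)|^{-1},
$$
and $S_\theta(t)=0$ at the points where this is infinite. With $\varphi_n=1/n$,
a change of variables and monotone convergence give
$$
K_n(\alpha,u)\longrightarrow\int_{\RR\times(0,\infty)}
k_\alpha\bigl(|z-(u_0,0)|^{-1/2},\ldots,|z-(u_l,0)|^{-1/2}\bigr)\,dz .
$$
The integrand is $O(|z|^{-3})$ at infinity, and the convergence is locally
uniform by~\eqref{P}. The limit has the form~\eqref{rep}, with a measure
$\nu\ne0$ carried by smooth nonconstant positive functions. These are not power
functions, so by Lemmas~\ref{L2} and~\ref{L3} the limit is not classical.

Put $e'=(\theta',0)$, $e''=(\theta'',0)$ and $h=|\theta'-\theta''|$. Apart from
at most eight points $t$, which add at most $16$ to the $2$-variation, we have
$r(t)=\bar r(x(t))$, where
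$$
\bar r(x)=\frac12+\frac{|x-e''|^2-|x-e'|^2}{2\,(|x-e'|+|x-e''|)^2}.
$$
The numerator is affine in $x$, with gradient of length $2h$. Putting
$\Lambda(x)=h+|x-e'|$, we get $|\bar r-\frac12|\leq Ch/\Lambda$ and
$|\nabla\bar r|\leq Ch/\Lambda^2$. For $t<t'$, let $\Lambda_0$ be the smaller of
$\Lambda(x(t))$ and $\Lambda(x(t'))$. Then
$$
|\bar r(x(t))-\bar r(x(t'))|^2\leq
C\,\frac{h^2}{\Lambda_0^4}\,\min\{\Lambda_0^2,\,t'-t\}
\leq C\int_t^{t'}\frac{h^2\,d\tau}{\Lambda(x(\tau))^4}.
$$
The last step holds because $\Lambda(x(\tau))\leq C\Lambda_0$ on a subinterval
of length $\min\{\Lambda_0^2,t'-t\}$ adjacent to one endpoint. The sum of these
integrals over disjoint intervals is at most
$\int_{\RR^2}h^2\Lambda^{-4}dx$, which is finite and does not depend on $h$.
Theorem~\ref{T2} is thus proved.

\bigskip
We now prove Theorem~\ref{T3}. For a nonnegative function $f$ put
$$
K_f(\alpha,u)=\int_\RR k_\alpha\bigl(f(t-u_0),\ldots,f(t-u_l)\bigr)\,dt,\qquad
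\overline K_f(\alpha,u)=\int_0^\infty\frac{K_f(\alpha,hu)}{h^\gamma}\,
\frac{dh}h .
$$
A \emph{bump} is a nonnegative smooth function with compact support. Enumerate
the rational pairs $(\alpha,u)$.

\medskip\noindent\textbf{a)}
\textsl{There are bumps $\psi_j$ with $\overline K_{\psi_j}\to K$ at every
rational pair.}

Let $(Q_u)$ be an experiment with exponent $K$. It is continuous in Hellinger
distance, so it is dominated by a probability $\mu$, and the square roots
$G(u,\xi)$ of the densities can be taken jointly measurable. Let $\chi$ be a
bump with $\|\chi\|_2=1$, and put $f(t,\xi)=\chi(t)\,G(-t,\xi)$. For functions
of $(t,\xi)$, we include an integration over $\mu(d\xi)$ in $K_f$ and in
$\|\cdot\|_2$. Self-similarity gives
$$
1-K_f(\alpha,hu)=\bigl(1-K_\chi(\alpha,hu)\bigr)\,e^{-h^\gamma K(\alpha,u)} .
$$
As $K_\chi(\alpha,hu)=O(h^2)$ and $\gamma<2$, we have
$h^{-\gamma}K_f(\alpha,hu)\to K(\alpha,u)$ when $h\to0$. In particular,
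$\|f(\cdot+h)-f\|_2^2\leq C\min\{h^\gamma,1\}$.

Let $f_\eps$ be the convolution of $f$ in $t$ with a nonnegative mollifier of
width $\eps$. Then $\|f_\eps-f\|_2^2\leq C\eps^\gamma$, and by~\eqref{B}
$$
K_{f_\eps}(\alpha,hu)\leq C\min\{h^2\eps^{\gamma-2},\,h^\gamma,\,1\}.
$$
By~\eqref{P}, applied to $h^{-\gamma/2}f$ and $h^{-\gamma/2}f_\eps$, we have
$h^{-\gamma}K_{f_\eps}(\alpha,hu)\to K(\alpha,u)$ when $h\to0$ and
$\eps/h\to0$. The ranges $h<\eps$ and $h>1$ contribute $O(1)$ to
$\overline K_{f_\eps}$. Hence $\overline K_{f_\eps}/\ln(1/\eps)\to K$.

Now $\overline K_{f_\eps}$ is the $\mu$-average of
$\overline K_{f_\eps(\cdot,\xi)}$, and almost every $f_\eps(\cdot,\xi)$ is a
bump. By the law of large numbers, this average is approximated, at any finite
number of pairs, by a finite average. Finally,
$\overline K_{c\psi}=c^2\overline K_\psi$, and
$\overline K_{\psi+\psi'(\cdot-y)}\to\overline K_\psi+\overline K_{\psi'}$ as
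$y\to\infty$, by dominated convergence. So a finite average can be approximated
using a single bump, and a) follows.

\medskip\noindent\textbf{b)}
\textsl{There is a continuous function $f_0\geq0$ with compact support, zero at
$0$ and smooth elsewhere, such that $h^{-\gamma}K_{f_0}(\alpha,hu)\to
K(\alpha,u)$ locally uniformly in $u$.}

Put $\Psi_j(y)=e^{-\gamma y}K_{\psi_j}(\alpha,e^yu)$. This function is
continuous, decays exponentially at $\pm\infty$, and has integral
$\overline K_{\psi_j}(\alpha,u)$. Choose $\eps_j\leq1$ so that, for the first
$j$ pairs, all its Riemann sums over grids of step $\eps_j$ are within
$2^{-j-1}$ of the integral.

Take a sequence $1\leq X_0<X_1<\cdots$. Let $\pi_j$, $j\geq1$, be the piecewise
linear function which equals $1$ at $X_j$ and vanishes outside
$(X_{j-1},X_{j+1})$. We choose the sequence growing so fast that $X_{j-1}$
exceeds $1/\eps_j$, $\sup\psi_j$ and the diameter of $\supp\psi_j$, and that
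the slopes of $\pi_j$ are small enough to give
$$
\Bigl|\sum_{x\in\eps_j\mathbb Z}\eps_j\pi_j(x)\Psi_j(x+\ln h)
-\pi_j\bigl(\ln(1/h)\bigr)\,\overline K_{\psi_j}(\alpha,u)\Bigr|\leq2^{-j}
$$
for all $h$ and the first $j$ pairs. For fixed $j$, the left side tends to $0$
with $h$. Since $\sum_j\pi_j=1$ on $[X_1,\infty)$, dominated convergence and a)
give, at every rational pair,
\begin{equation}\label{sum}
\sum_j\sum_{x\in\eps_j\mathbb Z}\eps_j\pi_j(x)\Psi_j(x+\ln h)
\longrightarrow K(\alpha,u),\qquad h\to0 .
\end{equation}

For each $j$ and each $x\in\eps_j\mathbb Z$ with $\pi_j(x)>0$, take
$N_x=\lceil e^{(1-\gamma/2)x}\rceil$ copies of the bump
$$
t\longmapsto\bigl(\eps_j\pi_j(x)\,e^{(1-\gamma)x}/N_x\bigr)^{1/2}\,
\psi_j(e^xt).
$$
Surround each copy by free margins of length $e^{-(1-\gamma/4)x}$. These $N_x$
copies occupy a length $O(xe^{-\gamma x/4})$, their squared height is
$O(x^2e^{-\gamma x/2})$, and their squared $L^2$-norms add up to
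$O(x^3e^{-\gamma x})$. There are $O(x)$ grid points in $[x,x+1]$, so the total
length is finite. Place all the copies side by side, from right to left in
order of increasing $x$, so that they accumulate only at $0$. Let $f_0$ be
their sum. It has the required regularity.

The sum of $h^{-\gamma}K_\psi(\alpha,hu)$ over all the copies $\psi$ is exactly
the left side of~\eqref{sum}. The copies whose margins exceed $h\max_i|u_i|$
contribute additively, because their shifted supports do not meet. The other
copies have $x\geq(1-\gamma/4)^{-1}\ln(1/h)-C$, so their squared norms add up
to $o(h^\gamma)$. By~\eqref{P} and~\eqref{B}, they can be omitted both from
$f_0$ and from~\eqref{sum}. This gives the convergence at rational pairs. In
particular $\|f_0(\cdot+h)-f_0\|_2^2\sim c|h|^\gamma$, and~\eqref{P} gives
equicontinuity in $u$. Concavity extends the convergence to all $\alpha$, which
proves b).

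\medskip
It remains to make the function positive. Choose $\tau(h)\downarrow0$ so slowly
that $\tau(h)/h\to\infty$ and $h^2\int_{|t|>\tau(h)}f_0'^2\,dt=o(h^\gamma)$.
Then choose a smooth function $f_1$ with $f_1,f_1'\in L^2(\RR)$, positive
outside $0$, and so flat at $0$ that
$\int_{|t|<3\tau(h)}f_1^2\,dt=o(h^\gamma)$. Split the integrals defining
$K_{f_0}(\alpha,hu)$ and $K_{f_0+f_1}(\alpha,hu)$ at $|t|=2\tau(h)$. The outer
parts are $o(h^\gamma)$ by~\eqref{B}, and the inner parts differ by
$o(h^\gamma)$ by~\eqref{P}. So $s=(f_0+f_1)^2$ satisfies Theorem~\ref{T3}.

\bigskip
We come to Theorem~\ref{T4}. Take $\theta=0$, and put
$f_n(z)=\sqrt{n\varphi_n\,s(\varphi_nz)}$ and $f_n^z(u)=f_n(z-u)$. Then
$$
\int F\,d\nu_n=\int_\RR F(f_n^z)\,dz,\qquad
\|f_n(\cdot+h)-f_n\|_2^2=\rho_n^2(0,h)\leq C(1+|h|)^2 .
$$
In~\eqref{var}, the density of $w(du)w(dv)/w(I)$ is at most $C2^q$ on the
dyadic squares, and at most $Cq^{-1}(1+|u-v|)^{-4}$ on the two infinite ones.
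For $I=\RR$ it is at most $C(1+|u-v|)^{-4}$. Integrating first with $u-v$
fixed, we get, uniformly in $z$,
\begin{equation}\label{unif}
V(f_n^z)\leq C,\qquad
\|f_n^z-\Pi_qf_n^z\|^2\leq C\sup_{h\leq2^{-q}}\rho_n^2(0,h)+C/q .
\end{equation}
Hence every sequence $f_n^{z_n}$ which is bounded in $\HH$ has a convergent
subsequence.

For each rational $y>0$, the endpoints of the intervals forming $\{f_n>y\}$
give $2N$ sequences of real numbers (we repeat points or add arbitrary ones if
necessary). From any subsequence we can extract a further one along which all
differences of these sequences converge in $[-\infty,\infty]$. Call two
sequences equivalent if their difference has a finite limit, and choose a
representative $z_{n,j}$ in each class. After one more extraction, for each $j$
either $\|f_n(z_{n,j}+\cdot)\|\to\infty$, or $f_n(z_{n,j}+\cdot)$ converges in
$\HH$ to a function $f^{(j)}$. We call the nonconstant functions $f^{(j)}$
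\emph{profiles}, and we claim that
\begin{equation}\label{prof}
\int F\,d\nu=\sum_{\text{profiles}}\int_\RR F\bigl(f^{(j)}(z-\cdot)\bigr)\,dz .
\end{equation}

The open sets
$$
U_L=\Bigl\{g\in\Sigma:\ \iint_{[-L,L]^2}\bigl(g(u)\wedge L-g(v)\wedge L\bigr)^2
du\,dv>1/L\Bigr\}
$$
increase to $\Sigma_0$ as $L\to\infty$, and $V$ is bounded below on each of
them. So it is enough to prove~\eqref{prof} for a bounded continuous $F\geq0$
vanishing outside $U_L$. The inequality ``$\geq$'' follows from Fatou's lemma,
since different classes drift apart. For the reverse inequality, note that
by~\eqref{unif} there is $M$ such that $F(f_n^z)\ne0$ implies
$\|f_n^z\|\leq M$.

Fix $\eps>0$ and put $\widetilde f=f_n\wedge L\eps$. Since the level sets of
$\widetilde f$ consist of at most $N$ intervals,
$\|\widetilde f(\cdot+h)-\widetilde f\|_2^2\leq2N|h|(L\eps)^2$. Therefore the
points $z$ with $\|f_n^z\|<\eps$ contribute to $\int F(f_n^z)\,dz$ at most
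$$
CL\int_\RR\iint_{[-L,L]^2}\bigl(\widetilde f(z-u)-\widetilde f(z-v)\bigr)^2
du\,dv\,dz\leq C_L\,\eps^2 .
$$
If $\|f_n^z\|\geq\eps$ and $F(f_n^z)\ne0$, then $f_n\wedge LM$ varies by at
least $c_L\eps$ on $[z-L,z+L]$. So this interval contains an endpoint of
$\{f_n>y\}$, for some $y$ in a finite set of positive rationals which does not
depend on $n$ or $z$. Thus, up to $C_L\eps^2$, the integral is carried by
finitely many windows $|z-z_{n,j}|\leq L'$. In a window where the norms tend to
infinity, the integrand is eventually zero. In the others it converges
boundedly. Letting $\eps\to0$, we obtain~\eqref{prof}.

By~\eqref{prof}, $\nu$ is carried by the countably many translation orbits
$O_j=\{[f^{(j)}(z-\cdot)]:z\in\RR\}$, and each of them has positive measure.
By~\eqref{inv}, a dilation sends $O_j$ to a translation orbit of positive
measure, that is, to some $O_i$. Uncountably many dilations must send it to the
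same $O_i$. Hence the stabilizer of $f^{(j)}$ in $\GG$ is uncountable. It is a
closed subgroup, so it contains a nontrivial one-parameter subgroup. By
Lemma~\ref{L3}, the limit is classical, and each profile is a translate of a
multiple of some $f_{p,\omega}$. If $p\ne0$, each profile crosses the level
$1$, so its class contains one of the $2N$ sequences of endpoints of
$\{f_n>1\}$. This proves~(i).

\medskip
Let $N=1$ and $p\ne0$. The profiles are unimodal, being almost everywhere
limits of unimodal functions. If $p<0$, the class of a profile contains both
endpoints of $\{f_n>1\}$. If $p>0$, a profile has $\omega=0$ and its class
contains the left endpoint, or it has $\omega=1$ and its class contains the
right one. So different profiles have different values of $\omega$.
By~\eqref{prof}, under the hypothesis of~(ii) the function
$f(z)=\sqrt{d(z)|z|^p}$ is then a translate of a profile, whatever subsequence
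we started from. Hence there are points $z_n$ such that $f_n(z_n+\cdot)\to f$
in $\HH$ along the whole sequence. Any two such sequences differ by $o(1)$:
they stay at bounded distance from the same endpoint, and no nonzero
translation fixes $f$.

Put $t_n=\varphi_nz_n$. If $n\leq n'\leq2n$, then by Lemma~\ref{L1} and the
homogeneity of $f$,
$$
f_n\Bigl(\frac{t_{n'}}{\varphi_n}+z\Bigr)
=\sqrt{\frac{n\varphi_n}{n'\varphi_{n'}}}\;
f_{n'}\Bigl(z_{n'}+\frac{\varphi_n}{\varphi_{n'}}\,z\Bigr)\longrightarrow f(z)
\quad\text{in }\HH .
$$
So $\max_{n\leq n'\leq2n}|t_{n'}-t_n|=o(\varphi_n)$. Since
$\sum_{j\geq0}\varphi_{2^jn}\leq C\varphi_n$, the sequence $t_n$ has a limit
$t_0$, and $t_n-t_0=o(\varphi_n)$. Consequently
$$
n\varphi_n\,s(t_0+\varphi_nz)\longrightarrow d(z)|z|^p
$$
locally in measure. The modes of these functions tend to $0$ if $p<0$, and to
infinity if $p>0$. So the functions are eventually monotone on each compact
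interval not containing $0$, and the convergence is uniform there. Put
$D(h)=H^2(0,h)$ and $\ell(h)=D(h)/(\rho^2(0,1)\,h^\gamma)$. Then $\ell$ is
slowly varying and $n\varphi_n^\gamma\,\ell(\varphi_n)\to1$. Choosing $n$ with
$|t|/\varphi_n\to1$, we get~\eqref{sing}, and so~(ii).

\medskip
For~(iii), place the mode of $s$ at $0$. By monotonicity, for $h,L>0$,
\begin{equation}\label{tail}
\int_L^\infty\bigl(f_n(z)-f_n(z+h)\bigr)^2dz\leq
f_n(L)\int_L^{L+h}f_n(z)\,dz\leq h\,f_n^2(L),
\end{equation}
and similarly on $(-\infty,-L)$. Suppose that there is a limit of order $p<0$.
Comparing $s(t)$ with $s(t+3h/2)$ for $h/2<t<h$, we find
$$
\sqrt{s(h)}-\sqrt{s(2h)}\leq\sqrt{2D(3h/2)/h}\,.
$$
The function $D(h)/h$ is regularly varying with negative index $p$. Summing over
$h,2h,4h,\ldots$ up to a fixed level and using Potter's bounds, we get
$s(h)\leq CD(h)/h$ for small $h$. The same bound holds for $s(-h)$. Hence
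$\limsup_nf_n^2(\pm L)\leq CL^p$ for every $L>0$.

Together with~\eqref{unif}, this shows that $f_n$ is bounded in $\HH$. So
$f_n\to f$ along a subsequence, and~\eqref{tail} gives
$\|f(\cdot+1)-f\|_2^2=\rho^2(0,1)>0$. Thus $f$ is not constant and crosses some
rational level. It is therefore a translate of a profile, and it alone accounts
for the whole of $\rho^2(0,1)$. Hence $\sigma=0$ and $m$ is a single atom,
and~(ii) gives~\eqref{sing}.

Conversely, suppose that~\eqref{sing} holds with $-1<p<0$ and $a+b>0$. Then
$t_0$ is the mode, that is, $t_0=0$. Choose $\varphi_n$ with
$n\varphi_n^\gamma\,\ell(\varphi_n)\to1$. Then $f_n(z)\to\sqrt{d(z)|z|^p}$ for
$z\ne0$, and also locally in $L^2$ by Potter's bounds. Using~\eqref{P} on a
large compact interval, and~\eqref{B} and~\eqref{tail} outside it, we see that
$K_n$ converges locally uniformly to the classical exponent with $\sigma=0$ and
one atom. This completes the proof of Theorem~\ref{T4}.

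\section{Concluding remarks}

\noindent\textbf{1.}\quad
In a shift model, the mere existence of a limit gives the properties of the
Bayesian estimators. Restrict $\theta$ to a bounded interval, and take a
positive continuous prior density. The function $D$ is regularly varying, and
it is continuous and positive outside $0$. So Potter's bounds give
$$
\eb_\theta\bigl|Z_n^{1/2}(u)-Z_n^{1/2}(v)\bigr|^2\leq C|u-v|^{\gamma/2},\qquad
\eb_\theta Z_n^{1/2}(u)\leq e^{-c|u|^{\gamma/2}}\quad(|u|\geq1).
$$
By Theorems~1.9.1 and~1.10.2 of~\cite{IKh}, these two inequalities and the
convergence of finite-dimensional distributions imply that
$\varphi_n^{-1}(\widetilde\theta_n-\theta)$ converges to $\zeta$ in law and in
all moments, and that $\widetilde\theta_n$ is asymptotically efficient. This
applies to every limit in Theorems~\ref{T3} and~\ref{T4}.

\bigskip\noindent\textbf{2.}\quad
The list cannot be shortened. Every classical exponent with $p<1$ and finitely
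many atoms is the limit of a model with bounded $W_\theta$. Divide $\TT$ into
disjoint windows. For each atom, put a function $d(t-\theta)|t-\theta|^p$,
suitably translated, on its own window. On one more window, of length $2\pi$,
put $f^2(t-\theta)$, where $f$ is a positive continuous $2\pi$-periodic
function whose Fourier coefficients have modulus $c|j|^{-(\gamma+1)/2}$ for
$j\ne0$ (random signs provide such a function). On this window the likelihood
ratios tend uniformly to $1$, and we obtain the Gaussian term.

\bigskip\noindent\textbf{3.}\quad
If the $S_\theta$ are probability densities, the Hellinger transform of $n$
i.i.d.\ observations is $(1-\KK)^n$, which has the same limit as $e^{-n\KK}$.
So Theorems~\ref{T1} and~\ref{T4} hold without change for i.i.d.\ observations.
In Theorem~\ref{T3} one normalizes $s$, which multiplies $\varphi_n$ by a
constant.

\bigskip\noindent\textbf{4.}\quad
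Theorem~\ref{T1} describes the limits which exist. It does not assert that a
limit exists. The set $\Theta_0$ cannot be removed: replacing $\theta$ by
$\theta|\theta|$ in a regular model gives a limit at $0$ which is not shift
invariant. It is also essential that the intensity does not depend on $n$, so
the smooth change-point models of Amiri and Dachian~\cite{AD} are outside our
scope. Finally, the model of Theorem~\ref{T2} is a point source in the plane,
read along a curve. It shows that the completeness of the list is a property of
one-dimensional observations.

\end{document}
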